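# How Many Moments Does Greedy Model Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study high-dimensional generalized linear models with weak sparsity level $r\ge1$ when each covariate has only $s>2$ bounded moments. Put $R=\log p/n$. A Chebyshev greedy algorithm that charges each variable for its extreme entries attains the prediction rate $R^{1-1/2r}+R^{(2r-1)(1-2/s)}$ without knowing $r$. No estimator does better, even in the linear model with uncorrelated covariates. The light-tailed rate therefore survives exactly when $s\ge 4r/(2r-1)$. We also find the exact worst-case rate of the orthogonal greedy algorithm on standardized columns when $p$ exceeds a fixed power of $n$. This algorithm needs $s\ge(2r-1)/(r-1)$, whatever its stopping rule.

**Keywords:** Chebyshev greedy algorithm, high-dimensional information criterion, weak sparsity, heavy-tailed covariates, minimax prediction rate

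## 1. Introduction

Greedy selection is a standard way to fit a regression with many more covariates than observations. Let $(y_t,x_t)$, $t=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$. Given $x$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=x^\top\beta^*$. The empirical loss and the risk are

$$\ell_n(\beta)=\frac1n\sum_{t=1}^n\{b(x_t^\top\beta)-y_tx_t^\top\beta\},\qquad \ell(\beta)=E\ell_n(\beta).\tag{1}$$

Throughout, $p\ge n$ and $R=\log p/n\to0$.

Chen, Dai and Ing (hereafter CDI) minimize (1) by the Chebyshev greedy algorithm (CGA) and stop it with a high-dimensional Akaike information criterion (HDAIC). Their work extends that of Ing and Lai (2011) and Ing (2020) on the orthogonal greedy algorithm (OGA). Suppose that $\beta^*$ has sparsity level $r$, meaning roughly that its ordered coefficients decay like $j^{-r}$. If $P(|x_j|>u)\le\exp(-cu^\alpha)$, CDI obtain the excess risk $\{R(\log p)^{2/\alpha}\}^{1-1/2r}$. The benchmark for light tails is $R^{1-1/2r}$ (Raskutti, Wainwright and Yu, 2011).

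The tail condition of CDI concerns one covariate at a time, and it is the same for all $r$. This suggests asking whether sparsity can be traded against tails. *How many moments must each covariate have for the rate $R^{1-1/2r}$ to be attainable at level $r$, and how many does greedy selection need?*

We answer both parts. With $s>2$ moments the minimax rate is

$$R^{1-1/2r}+R^{(2r-1)(1-2/s)}.\tag{2}$$

A weighted CGA attains (2) for every model with bounded $b''$ and a locally strongly convex risk. The lower bound holds in the linear model. For OGA, which standardizes the columns, the worst-case rate when $p$ exceeds a fixed power of $n$ is

$$R^{1-1/2r}+Q^{(2r-1)(s-2)/(2s-2)},\qquad Q=\frac{R}{\log(1/R)}.\tag{3}$$

Both rates are sharp up to constants. In the linear model with such $p$, they give the following thresholds.

| Procedure | Attains $R^{1-1/2r}$ if and only if |
|---|---|
| Best estimator, and weighted CGA+HDAIC | $s\ge4r/(2r-1)$ |
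| OGA+HDAIC, and OGA with the best stopping rule | $r>1$ and $s\ge(2r-1)/(r-1)$ |
| CGA on unstandardized columns | never, for finite $s$ |

For example, at $r=3/2$ three moments suffice, while OGA needs four. At $r=1$ four moments suffice, while no finite number is enough for OGA.

### 1.1 Organization and Notations

Section 2 defines the procedure, Section 3 provides two tools, and Section 4 proves the upper bound in (2). Section 5 contains the lower bound, the rate (3), and a comparison with earlier work.

Write $P_n$ for the sample average, $X$ for the design matrix, $X_j$ for its columns, and $\|z\|_n=\|z\|_2/\sqrt n$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. Set

$$\mathcal E(v)=\ell(\beta^*+v)-\ell(\beta^*),\qquad \Delta(v)=\ell_n(\beta^*+v)-\ell_n(\beta^*).$$

For an integer $k\ge1$, let $S$ index the $k$ largest $|\beta_j^*|$, and put

$$\sigma_k=\|\beta^*_{S^c}\|_1,\qquad T_k=kR+\sigma_k^2/k.$$

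Note that $\sqrt R\,\sigma_k\le T_k$. The letters $C,c$ denote positive constants free of $n$ and $p$.

## 2. Methodology

Given $\eta\in(0,1]$, put $\tau=(\eta/R)^{1/2}$ and assign variable $j$ the cost

$$c_j=1+\eta^{-1}P_n\big[x_j^2\,1\{|x_j|>\tau\}\big].\tag{4}$$

Let $w_j=\sqrt{c_j}$, $c(J)=\sum_{j\in J}c_j$ and $\|v\|_w=\sum_jw_j|v_j|$. For $2<s\le4$ we take $\eta=R^{1-2/s}$ and the budget $K_n=\gamma/\eta$, where $\gamma$ is a small constant. If more than four moments exist, we use $s=4$.

**Algorithm 1** (weighted CGA)

1. Set $\mathcal A=\{j:c_j\le K_n\}$, $J_0=\emptyset$, $\hat\beta_0=0$ and $m=0$.
2. Compute $g_m=\max_{j\in\mathcal A}|\nabla_j\ell_n(\hat\beta_m)|/w_j$, with $\max\emptyset=0$. Stop if $g_m=0$ or $c(J_m)>K_n$.
3. Add a maximizing index to $J_m$ to form $J_{m+1}$. Let $\hat\beta_{m+1}$ minimize $\ell_n$ over vectors supported on $J_{m+1}$, stopping if there is no minimizer. Increase $m$ by one and return to step 2.

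The output is $\hat\beta=\hat\beta_{\hat m}$, where $\hat m$ minimizes

$$\mathrm{HDAIC}(m)=\ell_n(\hat\beta_m)+\omega\,c(J_m)R\tag{5}$$

over all computed iterates, including $m=0$.

**Remark 2.1** The data are not truncated, and every refit is an ordinary maximum likelihood fit. Among $p$ heavy-tailed columns, some contain very large entries by chance and can fit a few chosen observations almost exactly. The costs make these columns expensive. The relevant columns are fixed before the data are drawn, so their average cost stays bounded.

## 3. Asymptotic Theory of the Weighted CGA

### 3.1 Conditions and a Weighted Curvature Bound

We use the following conditions.

**(B1)** $\max_jE|x_j|^s\le\kappa^s$ for some $s>2$.

**(B2)** $b$ is finite on $\mathbb R$ and $b''\le L$.

**(B3)** For some $M\in[1,p]$ and $\delta>0$, we have $\|\beta^*\|_1\le M$, and $\mathcal E(v)\ge\delta\|v\|_2^2$ whenever $\|v\|_1\le M$.

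**(B4)** (Weak sparsity) For some $r\in[1,\infty)$ and all $J$, $\ \|\beta_J^*\|_1\le C_r\|\beta_J^*\|_2^{(2r-2)/(2r-1)}$.

By convexity, (B3) gives, for every $\Lambda\ge1$,

$$\mathcal E(v)\ge(\delta/\Lambda)\|v\|_2^2\quad\text{if }\|v\|_1\le\Lambda M.\tag{6}$$

Condition (B4) gives

$$\sigma_k\le Ck^{1-r}.\tag{7}$$

This is immediate for $r=1$. For $r>1$, take $J=S^c$ and use $\|\beta^*_{S^c}\|_2^2\le\sigma_k(\sigma_k-\sigma_{k+1})$. It follows that $\sigma_k-\sigma_{k+1}\ge c\sigma_k^{r/(r-1)}$ for all $k\ge0$. Hence $\sigma_k^{-1/(r-1)}$ grows by at least $c/(r-1)$ at each step, which proves (7).

**Remark 3.1** Conditions (B1)–(B4) follow from (EG1), (EG2), (A4) and (A2) of CDI, respectively. We do not need their Condition (C), which bounds the $\ell_1$ norms of regressions among the covariates.

The next result replaces the uniform convergence of gradients used by CDI, which fails under (B1). It is proved in the Appendix.

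**Proposition 3.1** *Assume (B1) with $2<s\le4$ and (B2). Fix $k$ and $\eta\in[R^{1-2/s},1]$. There is $A=A(s,\kappa,L)\ge1$ such that, with probability at least $1-C(\log p)^{-(1-2/s)}$,*

$$c(S)\le Ak,\qquad\|\beta^*_{S^c}\|_w\le A\sigma_k,\qquad\|\beta^*\|_w\le A\|\beta^*\|_1,\tag{8}$$

$$\|X_j\|_n\le Aw_j,\qquad|\nabla_j\ell_n(\beta^*)|\le A\sqrt R\,w_j\quad\text{for all }j,\tag{9}$$

$$\ell_n(\beta+v)\le\ell_n(\beta)+\nabla\ell_n(\beta)^\top v+A(\|v\|_1^2+\eta\|v\|_w^2)\quad\text{for all }\beta,v,\tag{10}$$

$$\mathcal E(v)\le4\Delta(v)+A(\sqrt R\,\|v\|_w+\eta\|v\|_w^2)\quad\text{whenever }\|v\|_1\le p^2.\tag{11}$$

### 3.2 Convergence along a Greedy Path

The following deterministic lemma will serve both algorithms. As in Zhang (2011) and Ing (2020), the idea is that once the loss is small, all large coefficients must already have been selected.

**Lemma 3.2** *Let $B,\omega\ge1$, $D=544B^3$ and $u_1,\dots,u_p\ge0$. For $0\le m\le\bar m$, consider sets $J_m$, numbers $\Delta_m$ and $g_m\ge0$, and costs $0=N_0<N_1<\cdots<N_{\bar m}$. Put $H_m=\Delta_m+\omega RN_m$. Suppose that*

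1. *$\sum_{j\in S}u_j^2\le Bk$ and $\sum_{j\notin S}u_j|\beta_j^*|\le B\sigma_k$;*
2. *$\Delta_m-\Delta_{m+1}\ge(N_{m+1}-N_m)g_m^2/B$ for $m<\bar m$;*
3. *$\Delta_m\le g_m\sum_{j\notin J_m}u_j|\beta_j^*|+BT_k$ for all $m$;*
4. *$\|\beta^*_{J_m^c}\|_2^2\le B(H_m+BT_k)$ for all $m$;*
5. *$g_{\bar m}=0$ or $N_{\bar m}>Dk$.*

*Then $\min_mH_m\le4\omega DT_k$.*

**Proof** Suppose that $H_m>4\omega DT_k$ for all $m$. Call $m$ early if $N_m\le Dk$. For early $m$ we have $\omega RN_m+BT_k\le H_m/2$, so hypotheses 3 and 4 give

$$H_m\le2g_m\sum_{j\notin J_m}u_j|\beta_j^*|,\qquad\|\beta^*_{J_m^c}\|_2^2\le2BH_m.$$

In particular $g_m>0$, and so $m<\bar m$. The indices with $|\beta_j^*|>8Bg_mu_j$ contribute at most $H_m/(4g_m)$ to the sum. Therefore

$$H_m\le\Psi(g_m),\qquad\Psi(g):=4g\Big\{\sum_{j\in S:\ |\beta_j^*|\le8Bgu_j}u_j|\beta_j^*|+B\sigma_k\Big\}.\tag{12}$$

The function $\Psi$ is nondecreasing. Let $t_i=2^i(2B\omega T_k/k)^{1/2}$. Since $\sigma_k^2\le kT_k$,

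$$\Psi(t_0)\le32B^2kt_0^2+4B\sigma_kt_0\le70B^3\omega T_k<H_m.$$

Thus $g_m>t_0\ge(2B\omega R)^{1/2}$ for early $m$, and hypothesis 2 yields

$$H_m-H_{m+1}\ge(N_{m+1}-N_m)g_m^2/(2B).$$

Consider the early steps with $t_{i-1}<g_m\le t_i$. The sequence $H_m$ is positive and decreases at every early step. By (12), these steps lower it by at most $\Psi(t_i)$ in total. Their total cost is therefore at most $8B\Psi(t_i)/t_i^2$. Summing a geometric series for each $j$ gives

$$\sum_{i\ge1}\frac{\Psi(t_i)}{t_i^2}\le64B\sum_{j\in S}u_j^2+\frac{4B\sigma_k}{t_0}\le68B^2k.$$

All early steps together thus cost at most $544B^3k=Dk$. But the index following the last early one has $N_m>Dk$, a contradiction. ■

## 4. Analysis of the Weighted CGA+HDAIC

**Theorem 4.1** *Assume (B1) with $2<s\le4$, (B2) and (B3). There are positive constants $\gamma_0,\omega_0,D$, depending only on $(s,\kappa,L,\delta)$, with the following property. Fix $0<\gamma\le\gamma_0$ and $\omega\ge\omega_0$. For large $n$, with probability at least $1-C(\log p)^{-(1-2/s)}$,*

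$$\ell(\hat\beta)-\ell(\beta^*)\le C\min_{1\le k\le K_n/D}\Big\{kR+\frac{\sigma_k^2}{k}\Big\}.\tag{13}$$

*If (B4) also holds, the right side is at most $C\{R^{1-1/2r}+R^{(2r-1)(1-2/s)}\}$.*

**Proof** We will have $D\ge A$. Fix $k\le K_n/A$ and work on the event of Proposition 3.1. Write

$$v_m=\hat\beta_m-\beta^*,\qquad\Delta_m=\Delta(v_m),\qquad N_m=c(J_m),\qquad H_m=\Delta_m+\omega RN_m.$$

By construction $N_m\le2K_n$. Also $\sqrt R\le\eta$, because $s\le4$. Set

$$\Lambda=\max\{2A,\,448A^3/\delta\},\qquad\gamma_0=\min\{1,\,\delta/(24A\Lambda)\},\qquad\omega_0=\max\{1,\,A^2\Lambda/\delta\}.$$

**Step 1: The refits exist.** Let $J\ne\emptyset$ have cost $N\le2K_n$. Let $\beta$ be supported on $J$, and suppose that $v=\beta-\beta^*$ has $\|v\|_w\ge2AM$. Put $v'=2AMv/\|v\|_w$. By (8), $\|v'_{J^c}\|_w\le AM$. Hence $AM\le\|v_J'\|_w\le\sqrt N\|v'\|_2$. Now (6), (11) and $\eta\le2\gamma/N$ give

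$$4\Delta(v')\ge\frac{\delta AM^2}{2N}-6A^3M^2\eta\ge\frac{\delta AM^2}{4N}.$$

Since $\Delta$ is convex and $\Delta(0)=0$,

$$\Delta(v)\ge\frac{\delta M\|v\|_w}{32N}.\tag{14}$$

So $\ell_n$ is coercive on every model that the algorithm can visit, and all refits exist.

**Step 2: Descent and localization.** A selected variable has $\eta c_j\le1$. Optimizing (10) along its coordinate gives

$$\Delta_m-\Delta_{m+1}\ge(N_{m+1}-N_m)g_m^2/(8A).\tag{15}$$

The gradient at $\hat\beta_m$ vanishes on $J_m$. Comparing $\hat\beta_m$ with $\beta^*_{\mathcal A}$ by convexity, we get

$$\Delta_m-\bar\Delta\le g_m\|\beta^*_{J_m^c}\|_w,\qquad\bar\Delta:=\Delta(-\beta^*_{\mathcal A^c}).\tag{16}$$

As $c(S)\le Ak\le K_n$, we have $S\subset\mathcal A$. Consequently $\|\beta^*_{\mathcal A^c}\|_w\le A\sigma_k$ and $\|\beta^*_{\mathcal A^c}\|_1\le A\sigma_k/\sqrt{K_n}$. By (9) and (10),

$$\bar\Delta\le A^2\sqrt R\,\sigma_k+2A^3\sigma_k^2/K_n\le3A^3\min\{T_k,\,M^2/K_n\}.\tag{17}$$

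The sequence $a_m=\Delta_m-\bar\Delta$ is decreasing and satisfies $a_m\le AMg_m$. As long as $a_{m+1}>0$, (15) implies

$$\frac1{a_{m+1}}-\frac1{a_m}\ge\frac{N_{m+1}-N_m}{8A^3M^2}.$$

Thus $a_m\le8A^3M^2/N_m$ for $m\ge1$, and (17) gives $\Delta_m\le14A^3M^2/N_m$. Together with (14), this shows that $\|v_m\|_w\le\Lambda M$. The same bound holds for $m=0$ by (8). Hence (11) applies to every $v_m$, and (6) gives

$$\|v_m\|_2^2\le(\Lambda/\delta)\,\mathcal E(v_m).\tag{18}$$

**Step 3: The criterion controls the risk.** Outside $J_m\cup S$ we have $v_m=-\beta^*$. By (8) and the Cauchy–Schwarz inequality,

$$\|v_m\|_w\le(N_m+Ak)^{1/2}\|v_m\|_2+A\sigma_k.$$

Using (18), $N_m+Ak\le3K_n$ and $\gamma\le\gamma_0$, we obtain

$$A\eta\|v_m\|_w^2\le\tfrac14\mathcal E(v_m)+2A^3T_k,$$

$$A\sqrt R\,\|v_m\|_w\le\tfrac14\mathcal E(v_m)+(A^2\Lambda/\delta)(N_m+Ak)R+A^2T_k.$$

Substitute these bounds into (11). Since $\omega\ge\omega_0$,

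$$\mathcal E(v_m)\le8H_m+C_1T_k\quad\text{for all }m,\tag{19}$$

where $C_1$ depends only on $A$ and $\delta$.

**Step 4: Combining the bounds.** Apply Lemma 3.2 with $u_j=w_j$. Hypothesis 1 follows from (8), hypothesis 2 from (15), hypothesis 3 from (16)–(17), and hypothesis 4 from (18)–(19). The constant $B\ge A$ depends only on $A$ and $\delta$. With $D=544B^3$, hypothesis 5 holds whenever $k\le K_n/D$.

Since $\hat m$ minimizes $H_m$, the lemma and (19) give $\mathcal E(v_{\hat m})\le CT_k$. The minimizing $k$ in (13) is nonrandom, so (13) follows. Under (B4), use (7) with $k=\min\{\lceil R^{-1/2r}\rceil,\lfloor K_n/D\rfloor\}$. ■

**Remark 4.1** Under the tail condition of CDI, (B1) holds with $s=4$. Theorem 4.1 then gives $R^{1-1/2r}$ with no additional logarithm. If also $(\log p)^{1+4/\alpha}=o(n)$, a union bound shows that all costs equal one with probability tending to one. In that range the theorem applies to the unweighted CGA+HDAIC with unconstrained refits. This closes the gap noted in Remark 5.2 of CDI for such $p$.

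## 5. Sharp Rates in High-Dimensional Linear Models

In this section $y=x^\top\beta^*+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $x$. Then $\mathcal E(v)=\frac12\|v\|_\Sigma^2$, where $\Sigma=Exx^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The curvature part of (B3) says that $\lambda_{\min}(\Sigma)\ge2\delta$.

Let $\mathcal P(r,s)$ consist of the models with $\Sigma=I$ that satisfy (B1) with $\kappa=1+\sqrt s$ and (B4) with $C_r=1$. They satisfy (B2) and (B3) with $L=M=1$ and $\delta=1/2$. A vector with $k$ entries equal to $a>0$ and all others zero satisfies (B4) with $C_r=1$ exactly when $a\le k^{-r}$.

Both lower bounds use the following block of $k$ covariates:

$$x_j=z_j-\bar z+h\zeta\xi\quad(1\le j\le k),\qquad h=k^{1/(s-2)},\quad\pi=k^{-s/(s-2)}.\tag{20}$$

Here $z_1,\dots,z_k$ are standard normal with average $\bar z$, $\zeta$ is Bernoulli$(\pi)$, and $\xi$ is a random sign, all independent. Since $h^2\pi=1/k$, the block has identity covariance. Since $h^s\pi=1$, it satisfies (B1) with $\kappa=1+\sqrt s$. Its sum is $kh\zeta\xi$, which vanishes except on the rare rows where $\zeta=1$.

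### 5.1 The Minimax Lower Bound

**Theorem 5.1** *For $r\ge1$ and $s>2$ there is $c>0$ such that, for large $n$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P(r,s)}P\Big(\ell(\tilde\beta)-\ell(\beta^*)\ge c\big\{R^{1-1/2r}+R^{(2r-1)(1-2/s)}\big\}\Big)\ge\frac12.$$

*The infimum is over all estimators, including those that know the law of $x$.*

**Proof** It suffices to treat the two terms separately.

**Step 1: The first term.** This is the usual Fano argument. Take $x\sim N(0,I)$, $k=\lfloor R^{-1/2r}\rfloor$ and $a=\sqrt R/8$. Form $k$ disjoint sets of $q=\lfloor p/k\rfloor\ge\sqrt p/2$ coordinates, and consider vectors with one entry $a$ in each set.

A Hamming ball of radius $k/2$ in $\{1,\dots,q\}^k$ has at most $2^kq^{k/2}$ points. Hence there are at least $p^{k/8}$ such vectors with pairwise squared distances in $[ka^2,2ka^2]$. The pairwise Kullback–Leibler divergences are at most $nka^2=k\log p/64$. By Fano's inequality, under one of these vectors the excess risk is at least $ka^2/8\ge cR^{1-1/2r}$ with probability at least $1/2$.

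**Step 2: The second term.** We may assume $s\le4$, since otherwise the first term dominates. Take $k=\lceil(4/R)^{1-2/s}\rceil$, so that $\pi\le R/4$ and $k\le\sqrt p$ for large $n$. Use $G=\lfloor p/k\rfloor$ blocks (20). They share a single $\zeta$, but have independent normal variables and independent signs $\xi_1,\dots,\xi_G$. Any remaining coordinates are independent standard normal. Then $\Sigma=I$.

Let $\beta^{(g)}$ equal $a=k^{-r}$ on block $g$ and zero elsewhere. Under $\beta^{(g)}$,

$$y_t=akh\,\zeta_t\xi_{tg}+\epsilon_t.$$

Condition on all the variables that generate $X$, and let $n_0=\sum_t\zeta_t$. The conditional law of the responses depends on $g$ only through $n_0$ signs. The $G$ hypotheses therefore produce at most $2^{n_0}$ distinct laws.

The events $F_g=\{\|\tilde\beta-\beta^{(g)}\|_2^2<ka^2/2\}$ are disjoint. Their conditional probabilities thus sum to at most one over any set of hypotheses with the same law. It follows that

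$$\frac1G\sum_gP_g(F_g)\le\frac{E2^{n_0}}G=\frac{(1+\pi)^n}G\le2p^{-1/4}.$$

So for some $g$ the excess risk is at least $k^{1-2r}/4\ge cR^{(2r-1)(1-2/s)}$, with probability at least $1-2p^{-1/4}$. ■

Theorems 4.1 and 5.1 establish (2). For $s>4$ the second term of (2) is dominated by the first, and Theorem 4.1 is used with $s=4$.

### 5.2 The Exact Rate of OGA+HDAIC

OGA selects an index attaining $g_m=\max_j|\nabla_j\ell_n(\hat\beta_m)|/\|X_j\|_n$ and refits by least squares. We set $0/0=0$, break ties by the smallest index, and stop if $g_m=0$. Its criterion is (5) with $m$ in place of $c(J_m)$.

**Theorem 5.2** *Let $r\ge1$, $s>2$ and $\eta=Q^{(s-2)/(2s-2)}$.*

*(i) Assume (B1), (B3) and (B4). Run OGA for $K_n=\lfloor\gamma/\eta\rfloor$ steps, with $\gamma$ a sufficiently small constant, and fix $\omega\ge12$. With probability tending to one, the excess risk of OGA+HDAIC is at most $C(R^{1-1/2r}+\eta^{2r-1})$.*

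*(ii) There is $A_0=A_0(s)$ such that, if $p\ge n^{A_0}$, some model in $\mathcal P(r,s)$ has the following property. With probability tending to one, OGA never selects a relevant variable, and every iterate has excess risk at least $c\eta^{2r-1}$.*

Together with Theorem 5.1, this proves (3) and shows that no stopping rule improves on HDAIC in the worst case.

**Proof of (i)** For large $n$ we have $\eta\ge R^{1-2/\min(s,4)}$. So Proposition 3.1 and the moment bounds (24) in the Appendix apply with $\min(s,4)$ in place of $s$. The weights $w_j$ are now used only in the analysis. Let $\tilde x_j=x_j1\{|x_j|\le\tau\}$, and let $\tilde X$ be the corresponding matrix.

**Step 1: A small model has large entries in few rows.** Because $s^2>4(s-1)$, there is $c_0>0$ such that, for large $n$,

$$P(|x_j|>\tau)\le\kappa^s(R/\eta)^{s/2}\le R^{1+c_0}.$$

Apply the bound $P\{\mathrm{Bin}(n,q)\ge d\}\le(enq/d)^d$ with $d=4nQ/c_0$. The result is at most $R^{c_0d/2}=p^{-2}$. So, with probability tending to one, every column has at most $CnQ$ entries exceeding $\tau$ in absolute value.

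For $|J|\le1/\eta$, let $I_J$ be the set of rows where some column in $J$ has such an entry. Then

$$|I_J|/n\le CQ/\eta=C\eta^{s/(s-2)}.$$

Put $\tau_1=\eta^{-1/(s-2)}$. The variable $\tilde x_j^21\{|x_j|>\tau_1\}$ has mean at most $\kappa^s\eta$ and is bounded by $\eta/R$. By Bernstein's inequality, with probability tending to one its sample mean is at most $C\eta$ for every $j$. Hence, for all $j$ and all such $J$,

$$\frac1n\sum_{t\in I_J}\tilde x_{tj}^2\le\tau_1^2\frac{|I_J|}n+C\eta\le C\eta.\tag{21}$$

**Step 2: Curvature.** Bernstein's inequality and (24) give $\max_{j,l}|(P_n-E)\tilde x_j\tilde x_l|\le C\eta$ with probability tending to one. Using (24) again,

$$\|v\|_\Sigma\le\|\tilde Xv\|_n+C\sqrt\eta\,\|v\|_1.$$

On the rows in $I_J$, bound $\tilde Xv$ by (21). On the other rows, $X$ and $\tilde X$ differ only in columns outside $J$. Therefore

$$\|v\|_\Sigma\le\|Xv\|_n+C\sqrt\eta\,(\|v_J\|_1+\|v_{J^c}\|_w).$$

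Take $J=J_m$, $v=v_m=\hat\beta_m-\beta^*$ and $k\le K_n/A$. By (8), the bracket is at most $\sqrt{2K_n}\|v_m\|_2+A\sigma_k$. For small $\gamma$ the first of these terms is absorbed on the left, and

$$\mathcal E(v_m)\le4\|Xv_m\|_n^2+CT_k.$$

**Step 3: The criterion.** The vector $Xv_m$ lies in the span of $X\beta^*$ and $m$ columns. Condition on $X$, and use $P(\chi_d^2>u)\le2^{d/2}e^{-u/4}$ with a union bound. With probability tending to one, the projection of the noise on every such span has squared norm at most $12(m+1)\log p$. Thus

$$\Delta(v_m)\ge\tfrac14\|Xv_m\|_n^2-12(m+1)R.$$

With $H_m=\Delta(v_m)+\omega Rm$, it follows that $\mathcal E(v_m)\le16H_m+CT_k$.

Now apply Lemma 3.2 with $u_j=\|X_j\|_n$ and $N_m=m$. Hypothesis 1 follows from (8)–(9). Each step lowers the loss by at least $g_m^2/2$, which gives hypothesis 2. Convexity gives hypothesis 3, and the last risk bound gives hypothesis 4. Hypothesis 5 holds for $k=\min\{\lceil R^{-1/2r}\rceil,\lfloor K_n/(2D)\rfloor\}$. The lemma and (7) complete the proof. ■

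**Proof of (ii)** Take $A_0=\max\{403,8(s+1)\}$; we make no attempt to optimize it. Then $nQ\ge\log p/\log n\ge A_0$. Set

$$d=\Big\lfloor\frac{nQ}{4(s+1)}\Big\rfloor,\qquad h_1=\frac{4n}d,\qquad q=h_1^{-s},\qquad k=\Big\lceil\Big(\frac{256n}d\Big)^{(s-2)/(2s-2)}\Big\rceil\asymp\frac1\eta.$$

The design has three independent parts.

- The first $k$ covariates form the block (20). We let $\beta^*$ equal $k^{-r}$ on this block and zero elsewhere.
- The next $n^{402}$ covariates are independent standard normal.
- The remaining covariates, at least $p/2$ of them, are independent copies of $(\xi'+h_1\psi)/(1+h_1^2q)^{1/2}$. Here $\xi'$ is a random sign and, independently, $\psi$ equals $\pm1$ with probability $q/2$ each and is otherwise zero.

This model belongs to $\mathcal P(r,s)$. Call $|X_j^\top\nu|/\|X_j\|_2$ the score of column $j$ at a residual $\nu\in\mathbb R^n$. Let $W(\nu)$ be the largest score of an irrelevant column, and let $\|\nu\|_{(d)}$ be the sum of the $d$ largest $|\nu_t|$. Each event below has probability tending to one.

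**Step 1: Scores of irrelevant columns.** A column of $\psi$'s equals a given signed pattern with $d$ nonzero entries with probability

$$(q/2)^d(1-q)^{n-d}\ge(q/4)^d\ge h_1^{-(s+1)d}\ge p^{-1/2}.$$

Here we used $nq\le d/4$ and $\log h_1\le2\log(1/R)$. Distinct patterns are disjoint events, so there are at most $\sqrt p$ of them. All of them therefore occur, except with probability at most $\sqrt p\,e^{-\sqrt p/2}$.

Given $\nu$, choose the pattern that matches the positions and signs of its $d$ largest entries in absolute value. Since $\|\nu\|_1\le(n/d)\|\nu\|_{(d)}$,

$$W(\nu)\ge\frac{h_1\|\nu\|_{(d)}-\|\nu\|_1}{h_1\sqrt d+\sqrt n}\ge\frac{\|\nu\|_{(d)}}{2\sqrt d}\quad\text{for all }\nu.\tag{22}$$

Next, a standard normal variable exceeds $27\sqrt{\log n}$ with probability at least $n^{-400}$ for large $n$. For a fixed unit vector, some Gaussian column thus has inner product above this level, except with probability $e^{-n^2}$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. As all Gaussian columns have norm at most $2\sqrt n$,

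$$W(\nu)\ge13\sqrt{\log n/n}\,\|\nu\|_2\quad\text{for all }\nu.\tag{23}$$

**Step 2: Scores of relevant columns.** Run OGA on the irrelevant columns alone. By (23), it reaches residual zero within $n$ steps. The response does not depend on the variables $z_j$ in (20), so the residuals $\nu_m$ of this run are independent of them. A Gaussian union bound gives

$$\Big|\sum_t(z_{tj}-\bar z_t)\nu_{mt}\Big|\le3\sqrt{\log n}\,\|\nu_m\|_2\quad\text{for all }j\le k,\ m\le n.$$

We have $n\pi/d\to\infty$ and $\pi\to0$. So there are at most $2n\pi$ rare rows, and the other rows ensure that $\|X_j\|_2\ge\sqrt n/2$ for all $j\le k$. The choice of $k$ gives $h\pi\le\sqrt{d/n}/16$. At any $\nu_m\ne0$, the score of a relevant column is therefore at most

$$6\sqrt{\frac{\log n}n}\,\|\nu_m\|_2+\frac{2h}{\sqrt n}\cdot\frac{2n\pi}d\,\|\nu_m\|_{(d)}\le\Big(\frac6{13}+\frac12\Big)W(\nu_m)<W(\nu_m),$$

by (22) and (23). By induction, OGA on all columns follows the same path and never selects a relevant variable. Every iterate has excess risk at least $\|\beta^*\|_2^2/2=k^{1-2r}/2$. ■

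**Remark 5.1** Without standardization, CGA can be inconsistent. Replace the block by a single random sign $x_1$, and let $\beta^*=(1,0,\dots,0)^\top$. For $\nu\ne0$, the column used in (22) has inner product at least $3(n/d)\|\nu\|_{(d)}/\sqrt2>\|\nu\|_1\ge|X_1^\top\nu|$. So $x_1$ is never selected. This gives the last row of the table in Section 1. The mechanism is the one Lecué and Mendelson (2017) found for basis pursuit.

### 5.3 Some Comparisons with Existing Results

The closest upper bound is that of Fan, Wang and Zhu (2021). They clip the data and obtain the usual $\ell_q$-ball rate in linear models under coordinatewise fourth moments. Thus the rate (2) was known for linear models on $\ell_q$ balls when $s\ge4$. Zhu (2017) treats exactly sparse generalized linear models in the same way. For $s<4$, the clipping argument has gradient error of order $\eta=R^{1-2/s}$ and leads to the bound $\eta^{2-1/r}$, which is of larger order than (2) for every $r>1$. To our knowledge, the rate (2) for $2<s<4$, the rate (3), and the two thresholds are new.

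Kuchibhotla and Chakrabortty (2022) analyze the Lasso under marginal sub-Weibull tails. Zhou, Zhang, Zhang and Wang (2026) use median-of-means gradients for sparse models with heavy-tailed designs, and observe that two moments control the logistic score. Our lower bound concerns the linear model and does not exclude better rates for such links. The exponent $1-2/s$ also appears in aggregation with a heavy-tailed response (Audibert, 2009).

Oliveira (2016) and van de Geer and Muro (2014) prove restricted eigenvalue bounds for standardized columns when all linear combinations of the covariates have comparable moments. Theorem 5.2 measures what standardization achieves for OGA when only the coordinates are controlled. Mendelson (2018) shows that standardization need not give uniform recovery by basis pursuit. In Theorem 5.2(ii), the signal is fixed before the design is drawn.

Among the techniques, selection by gain per unit cost appears in Huang, Zhang and Metaxas (2011), where the costs describe a prescribed structure. The spiky columns in Theorem 5.2(ii) are adapted from Lecué and Mendelson (2017). The empirical process step in the Appendix follows the scheme of Section 8.2 of CDI.

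## 6. Conclusions

Sparsity and moments can be exchanged at an exact rate. Level $r$ requires $4r/(2r-1)$ moments, and a greedy algorithm with data-dependent costs needs no more. Standardizing by the sample second moment raises the requirement to $(2r-1)/(r-1)$.

Our procedure adapts to $r$, but it uses a lower bound on $s$, and its tuning constants depend on $\kappa$, $L$ and $\delta$. We have not settled whether one procedure attains (2) for all $s\in(2,4)$ at once.

## 7. Appendix

### 7.1 Some Standard Inequalities

We use the following results for i.i.d. samples.

**(I1)** (von Bahr and Esseen, 1965) If $Ef=0$ and $1\le q\le2$, then $E|P_nf|^q\le2n^{1-q}E|f|^q$.

**(I2)** (Bernstein; see Boucheron, Lugosi and Massart, 2013, Chapter 2) For at most $p^2$ functions with $|f|\le F$ and $Ef^2\le V$, the maximum of $|(P_n-E)f|$ is at most $C(\sqrt{VR}+FR)$, both in expectation and with probability at least $1-2/p$.

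**(I3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991) Let $\xi_t$ be independent random signs. Then $E\sup_f|(P_n-E)f|\le2E\sup_f|P_n\xi f|$. If the maps $\varphi_t$ are $L$-Lipschitz and vanish at zero, then for bounded $\mathcal T\subset\mathbb R^n$,

$$E\sup_{a\in\mathcal T}\Big|\sum_t\xi_t\varphi_t(a_t)\Big|\le2L\,E\sup_{a\in\mathcal T}\Big|\sum_t\xi_ta_t\Big|.$$

**(I4)** (Bousquet, 2002) For a separable class with $|f|\le F$ and $Ef^2\le V$, let $U=\sup_f|(P_n-E)f|$. Then $U\le2EU+C(\sqrt{Vz/n}+Fz/n)$ with probability at least $1-e^{-z}$.

### 7.2 Proof of Proposition 3.1

Write $\tilde x_j=x_j1\{|x_j|\le\tau\}$ and $\bar x_j=x_j-\tilde x_j$. We have $\tau^2R=\eta$, and $\tau^{-s}\le R$ because $\eta\ge R^{1-2/s}$. Hence

$$E\bar x_j^2\le\kappa^s\tau^{2-s}\le\kappa^s\eta,\qquad E\tilde x_j^4\le\kappa^s\tau^{4-s}\le\kappa^s\eta^2/R.\tag{24}$$

**Step 1: Proof of (8).** By (24), $Ec_j\le1+\kappa^s$. By (I1) with $q=s/2$,

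$$E|c_j-Ec_j|\le Cn^{2/s-1}/\eta\le C(\log p)^{-(1-2/s)}.$$

For nonrandom $a_j\ge0$, Markov's inequality now gives $\sum_ja_jc_j\le(2+\kappa^s)\sum_ja_j$ with the required probability. No independence between columns is needed. Take $a_j$ to be $1\{j\in S\}$, $|\beta_j^*|1\{j\notin S\}$ and $|\beta_j^*|$ in turn, and use $w_j\le c_j$.

**Step 2: Proof of (9) and (10).** By (I2) and (24), $\max_jP_n\tilde x_j^2\le C$ with probability at least $1-2/p$. Thus $\|X_j\|_n^2\le C+\eta c_j$. This gives the first part of (9), and also

$$\|Xv\|_n\le C\|v\|_1+\sqrt\eta\,\|v\|_w.$$

Inequality (10) follows from Taylor's theorem and (B2).

Define $\mathcal D(\theta,u)=b(\theta+u)-b(\theta)-b'(\theta)u$, so that $0\le\mathcal D(\theta,u)\le Lu^2/2$. With $\theta=x^\top\beta^*$,

$$E\big[e^{u\{y-b'(\theta)\}}\mid x\big]=e^{\mathcal D(\theta,u)}\le e^{Lu^2/2}.$$

Conditionally on $X$, a union bound gives $|\nabla_j\ell_n(\beta^*)|\le2\sqrt{LR}\,\|X_j\|_n$ for all $j$, with probability at least $1-2/p$. This completes (9).

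**Step 3: The truncated process.** Put

$$f_{j,v}=\tilde x_j\{b'(\theta+\tilde x^\top v)-b'(\theta)\},\qquad U_{j,\rho}=\sup_{\|v\|_1\le\rho}|(P_n-E)f_{j,v}|.$$

For $\|v\|_1\le\rho$ we have $|f_{j,v}|\le L\rho\eta/R$, and $Ef_{j,v}^2\le C\rho^2\eta^2/R$ by (24). At observation $t$, $f_{j,v}$ equals $\varphi_t(\tilde x_{tj}\tilde x_t^\top v)$, where

$$\varphi_t(a)=\tilde x_{tj}\{b'(\theta_t+a/\tilde x_{tj})-b'(\theta_t)\},$$

and $\varphi_t=0$ if $\tilde x_{tj}=0$. These maps are $L$-Lipschitz and vanish at zero. By (I3) and (I2),

$$EU_{j,\rho}\le4L\rho\,E\max_l|P_n\xi\tilde x_j\tilde x_l|\le C\rho\eta.$$

Apply (I4) with $z=3\log p$, and take a union bound over $j$ and dyadic $\rho\in[p^{-1},2p^2]$. With probability at least $1-C/p$, all these $U_{j,\rho}$ are at most $C\rho\eta$. Since $\mathcal D(\theta,\tilde x^\top v)=\sum_jv_j\int_0^1f_{j,av}\,da$, we obtain

$$|(P_n-E)\mathcal D(\theta,\tilde x^\top v)|\le C\eta\|v\|_1^2\qquad\text{for }p^{-1}\le\|v\|_1\le p^2.\tag{25}$$

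**Step 4: Proof of (11).** The function $\mathcal D(\theta,\cdot)$ is nonnegative and has an $L$-Lipschitz derivative. Its squared derivative is therefore at most $2L\mathcal D$, and so

$$\mathcal D(\theta,u+u')\le2\mathcal D(\theta,u)+Lu'^2.$$

Use this once in each direction, together with Minkowski's inequality, (24) and $P_n\bar x_j^2\le\eta w_j^2$:

$$\mathcal E(v)=E\mathcal D(\theta,x^\top v)\le2E\mathcal D(\theta,\tilde x^\top v)+L\kappa^s\eta\|v\|_1^2,$$

$$P_n\mathcal D(\theta,\tilde x^\top v)\le2P_n\mathcal D(\theta,x^\top v)+L\eta\|v\|_w^2.$$

Moreover, $P_n\mathcal D(\theta,x^\top v)=\Delta(v)-\nabla\ell_n(\beta^*)^\top v$. Combining these relations with (25) and the gradient bound of Step 2 proves (11) when $\|v\|_1\ge1/p$.

If $\|v\|_1<1/p$, then $\mathcal E(v)\le L\kappa^2\|v\|_1^2/2\le C\sqrt R\,\|v\|_w$. Convexity and Step 2 give $\Delta(v)\ge-C\sqrt R\,\|v\|_w$. So (11) holds in this case too, after enlarging $A$. ■

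## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, **37**, 1591–1646.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

Chen, Y.-L., Dai, C.-S., and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

Fan, J., Wang, W., and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Annals of Statistics*, **49**, 1239–1266.

Huang, J., Zhang, T., and Metaxas, D. (2011). Learning with structured sparsity. *Journal of Machine Learning Research*, **12**, 3371–3412.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**, 1959–1980.

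Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, **21**, 1473–1513.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, **11**. arXiv:1804.02605.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, **19**, 881–904.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Mendelson, S. (2018). Column normalization of a random measurement matrix. *Electronic Communications in Probability*, **23**. arXiv:1702.06278.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

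Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, **57**, 6976–6994.

van de Geer, S. and Muro, A. (2014). On higher order isotropy conditions and lower bounds for sparse quadratic forms. *Electronic Journal of Statistics*, **8**, 3031–3061.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, **36**, 299–303.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, **57**, 6215–6221.

Zhou, K., Zhang, X., Zhang, W., and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.

Zhu, Z. (2017). Taming the heavy-tailed features by shrinkage and clipping. arXiv:1710.09020.
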